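\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\FP}{\mathscr{F}^P}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\PosSLP}{\mathrm{PosSLP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Portfolio optimization with two certainty equivalents:\\ the cost of exact feasibility}
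\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bisection method of Ararat (2020) for portfolio optimization with two quasiconvex risk measures solves a feasibility problem exactly at each step, and its output meets the risk constraint exactly. We determine what this exactness costs in the closing example of that paper, where the two risk measures are the quadratic and the logarithmic certainty equivalents. We work with finite markets whose returns and scenario probabilities are rational numbers written in binary; the probabilities may be exponentially small. First, we show that a single bisection step is PosSLP-hard, that is, at least as hard as finding the sign of an integer given by an arithmetic circuit. Deciding whether some portfolio meets the logarithmic constraint alone is polynomial-time equivalent to PosSLP. Next, with no complexity assumption, we construct markets with $O(k)$ assets and scenarios, of size polynomial in $k$, in which the feasible set has nonempty interior but every rational feasible portfolio has at least $2^k$ bits. In a second family, every rational dual certificate of infeasibility has at least $2^k$ bits. The proofs use a classical identity for critical values to build markets whose optimal growth rate is known exactly while the optimal portfolio carries out a prescribed computation.\\[4pt]
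\textbf{Keywords and phrases:} portfolio optimization, certainty equivalent, log-optimal portfolio, bisection method, dual certificate, PosSLP\\[4pt]
\textbf{Mathematics Subject Classification (2020):} 68Q17, 90C25, 90C60, 91G10, 91G70.
\end{abstract}

\section{Introduction}\label{intro}

A portfolio manager who answers to a regulator has to minimize one risk measure while keeping another below a threshold. This problem is analyzed in \citet{akturk} for coherent risk measures and in \citet{ararat} for quasiconvex ones. In the latter work, the optimal value is located by bisection, as is customary in quasiconvex programming \citep{agrawal}. Each step asks whether some portfolio is acceptable to both parties at given levels, and a negative answer is certified by a dual problem. The method returns a portfolio that satisfies the regulator's constraint exactly and is $\varepsilon$-optimal for the manager. The number of steps is logarithmic in $1/\varepsilon$; the cost of a step is not estimated.

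The method is illustrated in \citet[Example~6.4]{ararat} with a quadratic certainty equivalent in the objective and a logarithmic one in the constraint. The constraint then prescribes a minimal expected logarithmic return, the growth criterion of \citet{kelly}. Algorithms for this criterion go back at least to \citet{cover}; versions with a second risk criterion are studied in \citet{busseti} and \citet{long}. Both risk measures in the example are convex, so that the problem can be solved in polynomial time if a small violation of the constraint is tolerated (Remark~\ref{relaxed}).

Exact questions in convex optimization can be harder than approximate ones. Their usual benchmark is the problem $\PosSLP$ of \citet{allender}, which asks whether an integer given by an arithmetic circuit is positive. The best known upper bound for it lies in the counting hierarchy, and \citet{burgisser} show, under a conjecture on radicals of polynomials, that $\PosSLP\in\mathrm{BPP}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. The closest earlier result to ours is that of \citet{tarasov}: exact semidefinite feasibility is $\PosSLP$-hard. In the same setting, examples attributed to Khachiyan have only solutions of exponential bit length; see \citet{pataki}. Both constructions impose a separate nonlinear constraint for each multiplication, which is not possible with two fixed risk measures. \citet{slot} discuss exact decision problems and short witnesses for a single convex polynomial over a polyhedron, and \citet{asadi} prove $\PosSLP$-hardness for values of concurrent stochastic games. For sums of logarithms of affine functions, the maximizer is known to have large algebraic degree in general \citep{deloera}, but we are not aware of an earlier $\PosSLP$-hardness result for the optimal value.

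In this paper, we show that the guarantees of the bisection method cannot be upgraded to a polynomial bound on its bit complexity, already for the above pair of risk measures. For finite markets with positive rational returns and rational probabilities written in binary, we prove three results.
\begin{enumerate}[(i)]
\item Deciding whether some portfolio has a nonnegative growth rate is $\PosSLP$-hard, even if all gross returns lie in $[0.99,1.01]$. A single bisection step is $\PosSLP$-hard even if each of its two constraints can be met separately with a constant margin (Theorem~\ref{thm1}).
\item Rational feasible portfolios and rational dual certificates can require a number of bits that is exponential in the number of assets, in markets of polynomial size (Theorem~\ref{thm2}). This result is unconditional.
\item Feasibility of the logarithmic constraint can be decided in polynomial time with a $\PosSLP$ oracle (Theorem~\ref{thm3}), so that the first statement in (i) is sharp.
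\end{enumerate}
Our markets have scenarios of exponentially small probability, and we do not settle the case of equally likely scenarios.

Feasibility is a question about an optimal value, and this is the main difficulty. It is not enough to build a market whose optimal portfolio encodes a computation. The result of the computation is doubly exponentially small, whereas the optimal value is a sum of logarithms of algebraic numbers, to which every gate contributes a far larger amount. These contributions have to cancel exactly. To achieve this, we let each gate compute \emph{all} critical points of a function $\xi\mapsto\sum_i m_i\log|\xi-b_i|$, although only one of them is used. The sum of the critical values is then a combination of logarithms of the differences $b_j-b_i$, and we arrange the gates so that these terms can be subtracted without destroying concavity. The identity for critical values is the one-dimensional case of a formula of \citet{varchenko}. We also borrow the reduction of circuits to sums and squares from \citet{tarasov}, and the device of running a circuit at a doubly exponentially small scale from \citet{ey}.

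We proceed as follows. Section~\ref{prelim} fixes the risk measures and the model of computation, and Section~\ref{problem} formulates the problems. The construction is given in Section~\ref{construction}. The three main results are proved in Section~\ref{analysis}, and Section~\ref{example} illustrates the cancellation in the smallest nontrivial case.

\section{Certainty equivalents and exact computation}\label{prelim}

A \emph{market} consists of a finite set $\Omega$ of scenarios, rational probabilities $\pi_\omega>0$, and a random vector $X=(X_1,\ldots,X_n)^\tr$ of strictly positive rational gross returns. The \emph{size} of a list of rational numbers, and in particular of a market, is the total number of binary digits in its numerators and denominators.

For a random variable $Y>0$, the quadratic and logarithmic certainty equivalents are
\[
\rho_1(Y)\coloneqq\big(\E[((1-Y)^+)^2]\big)^{1/2}-1,\qquad \rho_2(Y)\coloneqq-\exp\big(\E[\log Y]\big);
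\]
see \citet[Example~8]{drapeau} and \citet[Examples~6.2, 6.3]{ararat}. (With a left-continuous inverse of the loss function, $\rho_1$ is set to $-\infty$ when $Y\geq1$. This case does not occur in the markets of Lemma~\ref{double}, the only ones in our lower bounds that involve $\rho_1$.) The minimal penalty function of $\rho_j$ is $\alpha_j(V,t)\coloneqq\sup\{\E[-VY]\mid\rho_j(Y)\leq t\}$ for $V\geq0$. We use the formula
\begin{equation}\label{alpha2}
\alpha_2(V,r)=r\exp\big(\E[\log V]\big),\qquad r<0,
\end{equation}
where the right-hand side is zero if $V$ vanishes in some scenario.

A \emph{straight-line program} is a sequence $v_0=1,v_1,\ldots,v_s$ in which each $v_i$ is specified as the sum, difference or product of two earlier terms. $\PosSLP$ is the problem of deciding whether $v_s>0$. The following known results are needed only in Section~\ref{upper} and Remark~\ref{relaxed}.
\begin{enumerate}[\bf (a)]
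\item A decision problem that can be solved with polynomially many exact arithmetic operations and comparisons, starting from the input and the constants $0,1$, can be solved in polynomial time with a $\PosSLP$ oracle \citep{allender}.
\item A solvable system of quadratic equations and weak inequalities with rational data of size $N$ has a real solution of norm at most $2^{2^{\poly(N)}}$ \citep{grigoriev,bpr}.
\item Rational convex quadratic programs can be solved exactly in polynomial time \citep{ktk}. A convex function on a simplex that can be evaluated to accuracy $\varepsilon$ in polynomial time, and whose Lipschitz constant has polynomial size, can be minimized to accuracy $\varepsilon$ in polynomial time \citep{gls}. Here, polynomial means polynomial in the input size and $\log(1/\varepsilon)$.
\end{enumerate}

\section{The portfolio problem and its feasibility problems}\label{problem}

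Let $\W\coloneqq\{w\in\R^n_+\mid\1^\tr w=1\}$; interiors of subsets of $\W$ are taken relative to its affine hull. Given a rational threshold $r$, we consider
\begin{equation*}
\text{minimize }\rho_1(w^\tr X)\quad\text{subject to }\rho_2(w^\tr X)\leq r,\ w\in\W,\tag{$\PP(r)$}
\end{equation*}
with optimal value $p(r)$. A bisection step at level $t$ decides whether $p(r)\leq t$ by solving
\begin{equation*}
\text{find }w\in\W\text{ with }\rho_1(w^\tr X)\leq t\text{ and }\rho_2(w^\tr X)\leq r.\tag{$\FP(t,r)$}
\end{equation*}
A \emph{dual certificate} for $(\FP(t,r))$ is a triple $(V_1,V_2,y)$, where $V_1,V_2\geq0$ are random variables and $y\in\R$, such that
\begin{equation}\label{cert}
\E[V_1X]+\E[V_2X]\leq y\1,\qquad \alpha_1(V_1,t)+\alpha_2(V_2,r)+y<0.
\end{equation}
By \citet[Theorem~5.2(i)]{ararat}, such a triple exists precisely when $(\FP(t,r))$ has no solution.

We write $\gamma(w)\coloneqq\E[\log(w^\tr X)]$ for the growth rate of $w$ and $\gamma^\ast\coloneqq\max_{\W}\gamma$. Thus, $(\PP(-1))$ is feasible if and only if $\gamma^\ast\geq0$. The next lemma turns this condition into a bisection step in which neither constraint is tight on its own.

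Given a market with returns in $[0.99,1.01]$, define its \emph{extension} as follows. Halve all probabilities and add two scenarios $\omega_1,\omega_2$ of probability $\frac14$ each. Replace asset $i$ by two assets, both paying $2X_i$ in the old scenarios. On $(\omega_1,\omega_2)$, the first pays $(\frac38,12)$ and the second pays $(\frac58,4)$.

\begin{lemma}\label{double}
The payoffs of portfolios in the extension are
\[
Y_{\theta,w}\coloneqq(\theta,\ 24-32\theta,\ 2w^\tr X),\qquad\theta\in[\tfrac38,\tfrac58],\ w\in\W,
\]
and they satisfy
\begin{equation}\label{risks}
\rho_1(Y_{\theta,w})=-\frac{1+\theta}{2},\qquad\rho_2(Y_{\theta,w})=-2\big(\theta(6-8\theta)\big)^{1/4}e^{\gamma(w)/2}.
\end{equation}
Let $t=-\frac34$ and $r=-2$. Then, $(\FP(t,r))$ is solvable in the extension if and only if $\gamma^\ast\geq0$, and every solution has $\gamma(w)\geq0$. Moreover, some portfolio has $\rho_1\leq t-\frac1{25}$ and some portfolio has $\rho_2\leq r-\frac1{25}$.
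\end{lemma}

\begin{proof}
Let $w_i$ be the total weight of the two copies of asset $i$, and let $\theta$ be the payoff in $\omega_1$. Every pair $(\theta,w)$ arises in this way. The payoff is below $1$ only in $\omega_1$, and \eqref{risks} follows by substitution. The first constraint reads $\theta\geq\frac12$. The function $\theta(6-8\theta)$ decreases on $[\frac38,\frac58]$ and equals $1$ at $\frac12$, which gives the claims on solutions. Finally, $\theta=\frac58$ gives $\rho_1=t-\frac1{16}$, and $\theta=\frac38$ gives $\rho_2\leq-2(9/8)^{1/4}\sqrt{0.99}<-2.04$.
\end{proof}

\begin{remark}\label{relaxed}
Suppose that $(\PP(r))$ is feasible and let $\varepsilon\in(0,1]$. Both risk measures are convex and $-1\leq\rho_1\leq0$. By (c), we can minimize $\rho_1+\frac2\varepsilon(\rho_2-r)^+$ over the portfolios to accuracy $\varepsilon$ in polynomial time. The resulting portfolio has $\rho_1\leq p(r)+\varepsilon$ and $\rho_2\leq r+\varepsilon$. Hence, the lower bounds below are due to exact feasibility alone.
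\end{remark}

\section{Markets with a known optimal growth rate}\label{construction}

In this section, we construct a concave sum of logarithms whose maximum is exactly zero and whose maximizer evaluates a given circuit. We then realize it as a growth rate.

\subsection{Critical values}

We refer to the numbers $b_i$ in the next lemma as \emph{poles} and to the $m_i$ as their \emph{masses}. Part (i) is the classical identity mentioned in Section~\ref{intro}; its proof is short.

\begin{lemma}\label{critical}
Let $b_1<\cdots<b_k$, let $m_1,\ldots,m_k>0$ have sum $M$, and put $\varphi(\xi)\coloneqq\sum_im_i/(\xi-b_i)$. Then, $\varphi$ has exactly one zero in each gap $(b_c,b_{c+1})$, and the following hold.
\begin{enumerate}[(i)]
\item For $\xi_c\in(b_c,b_{c+1})$, $1\leq c<k$, the quantity
\begin{equation}\label{deficit}
\Delta\coloneqq\sum_{i<j}(m_i+m_j)\log(b_j-b_i)+\sum_im_i\log\frac{m_i}{M}-\sum_{c}\sum_im_i\log|\xi_c-b_i|
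\end{equation}
is nonnegative, and it vanishes if and only if $\varphi(\xi_c)=0$ for every $c$.
\item If each pole moves by at most $\mu$ and their order is kept, then each zero moves by at most $\mu$.
\item If the poles are integers, then each zero is at distance at least $\min_im_i/(2M)$ from each pole.
\end{enumerate}
\end{lemma}

\begin{proof}
On each gap, $\sum_im_i\log|\xi-b_i|$ is strictly concave, tends to $-\infty$ at both ends, and has derivative $\varphi$. So it has a unique maximizer $\xi_c^\ast$, which is the zero of $\varphi$ in that gap. Comparing degrees and leading coefficients, we get $\varphi(\xi)=M\prod_c(\xi-\xi^\ast_c)/\prod_j(\xi-b_j)$. The residue at $b_i$ gives
\[
\prod_c|\xi_c^\ast-b_i|=\frac{m_i}{M}\prod_{j\neq i}|b_j-b_i|.
\]
Taking logarithms, multiplying by $m_i$ and summing over $i$ shows that $\Delta=0$ at the maximizers. This proves (i).

By implicit differentiation, the numbers $\partial\xi_c^\ast/\partial b_i$ are positive and sum to $1$ over $i$. Moving the poles along a segment gives (ii). If a zero is at distance $h\leq\frac12$ from $b_i$, then it is at distance at least $\frac12$ from the other poles, so that $m_i/h\leq2M$. This gives (iii).
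\end{proof}

\subsection{A concave function that evaluates a program}\label{gates}

\begin{definition}
A \emph{squaring program} with entry bound $C$ is a sequence of matrices $Q^1,\ldots,Q^L$ of compatible dimensions with entries in $\{1,\ldots,C\}$. Its layers are $z^0\coloneqq1\in\R$ and the vectors $z^l$ with
\[
z_i^l\coloneqq\sum_jQ^l_{ij}\,(z_j^{l-1})^2,\qquad l=1,\ldots,L.
\]
\end{definition}

Fix a squaring program. Number the entries of $z^0,\ldots,z^L$ layer by layer as \emph{nodes} $1,\ldots,G$, and put $R\coloneqq G+1$, $D\coloneqq2CR^3$. For a node $g\geq2$, let $J_g$ consist of all nodes of the preceding layer and all earlier nodes of the layer of $g$. For $j\in J_g$, let $q_{gj}$ be the corresponding matrix entry in the first case, and $q_{gj}\coloneqq1$ in the second. Note that $g-1\in J_g$ and
\begin{equation}\label{clique}
i,j\in J_g,\ i<j\quad\Longrightarrow\quad i\in J_j.
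\end{equation}

Each node $j$ will have a position $a_j$. The poles of node $g\geq2$ are
\[
0,\qquad\pm R,\qquad\pm a_j\quad(j\in J_g).
\]
The \emph{reference position} $b^\circ$ of a pole $b$ is the integer obtained by replacing each $a_j$ with $j$. The mass of $b$ at node $g$ is the constant $m_b\coloneqq e_b\,(g-b^\circ)^2$, where
\[
e_{\pm a_j}\coloneqq q_{gj}\frac{g^2-j^2}{2g},\qquad e_{-R}\coloneqq1,\qquad e_R\coloneqq1+\frac{gD}{R},
\]
and $e_0$ is chosen so that $\sum_be_b=D$. The numbers $e_{\pm a_j}$ sum to at most $CR^2$. Hence, $e_0\geq D/R-2-CR^2>0$, and all masses are positive. These choices give
\begin{equation}\label{balance}
\sum_b\frac{m_b}{g-b^\circ}=gD-R(e_R-e_{-R})=0,\qquad\sum_b\frac{m_b}{(g-b^\circ)^2}=D.
\end{equation}
Let $\underline m$ be the smallest mass and $\overline M$ the largest total mass over all nodes, and set
\[
\eta\coloneqq\frac{\underline m}{12\overline M},\qquad d\coloneqq\sum_{g=2}^G(2|J_g|+2),\qquad\mu\coloneqq\frac{\eta}{800\,dCR}.
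\]

We fix $a_1\coloneqq1+\mu$. For each $g\geq2$, we introduce variables $\xi_{g,c}$, $1\leq c\leq2|J_g|+2$, one for each gap between the poles of $g$, and we let $a_g$ be the last of them. Let $\cO\subseteq\R^d$ be the set of all $\xi$ such that, for each $g$, the poles of $g$ are in the order of their reference positions and $\xi_{g,c}$ lies in the $c^{\text{th}}$ gap. For each triple $s=(g,c,b)$, where $b$ is a pole of $g$, the distance $|\xi_{g,c}-b|$ agrees on $\cO$ with an affine function $u_s(\xi)$. The set $\cO$ is the open polytope on which all $u_s$ are positive.

We call a function on $\cO$ \emph{admissible} if it is given in the form
\begin{equation}\label{admissible}
\sum_sc_s\log u_s(\xi)+\sum_hc_h'\log v_h,
\end{equation}
with rational numbers $c_s>0$, $c'_h$ and $v_h>0$. Admissible functions are concave. Let $\Delta_g(\xi)$ be the quantity \eqref{deficit} for the poles, masses and variables of node $g$, and define
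\[
F(\xi)\coloneqq-\sum_{g=2}^G\eta^g\Delta_g(\xi),\qquad\xi\in\cO.
\]

\begin{proposition}\label{zero}
The function $F$ is admissible, and a representation \eqref{admissible} can be computed in polynomial time. Moreover, $F\leq0$, with equality at exactly one point $\xi^\ast\in\cO$.
\end{proposition}

\begin{proof}
By Lemma~\ref{critical}(i), we have $F\leq0$, and equality holds if and only if the variables of each node are the zeros determined by its poles. These conditions determine the variables for $g=2,\ldots,G$ in turn. Since $a_g\in(a_{g-1},R)$ at each stage, the poles stay in the required order.

The last sum in \eqref{deficit} contributes $\eta^gm_b\log u_s$ to $F$ for every triple $s=(g,c,b)$. The only other nonconstant terms are the negative ones arising from distances between two poles of a node $g$. Such a distance, if it is not constant, is one of
\[
a_j,\qquad2a_j,\qquad R\pm a_j,\qquad a_j\pm a_i\qquad(i,j\in J_g,\ i<j,\ j\geq2).
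\]
By \eqref{clique}, it is equal to once or twice the distance from $a_j$ to a pole $b$ of node $j$. So its logarithm is, up to a constant, $\log u_s$ for a triple $s$ of node $j$. For given $j$ and $b$, at most three pairs of poles of each node $g>j$ lead to this triple. Therefore,
\[
c_s\geq\eta^j\underline m-3\overline M\sum_{g>j}\eta^g\geq\eta^j\underline m-6\overline M\eta^{j+1}=\tfrac12\eta^j\underline m>0.
\]
All numbers involved have polynomial size.
\end{proof}

Let $x_g\coloneqq a_g(\xi^\ast)-g$ be the \emph{deviation} of node $g$, so that $x_1=\mu$. We write $x^l$ for the vector of deviations in layer $l$, and $\nu_l$ for its largest entry. The next result shows that the deviations follow the program up to a common factor and a small relative error.

\begin{proposition}\label{simulate}
All deviations are positive. For $1\leq l\leq L$, we have $\nu_l\leq\nu_{l-1}^2$ and
\begin{equation}\label{recursion}
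\Big|\log x_i^l-\log\Big(\frac1D\sum_jQ^l_{ij}(x_j^{l-1})^2\Big)\Big|\leq7\nu_{l-1}\quad\text{for every }i.
\end{equation}
\end{proposition}

\begin{proof}
We argue by induction over the nodes. Let $g$ be in layer $l$ and put $\nu\coloneqq\nu_{l-1}\leq\mu$. Then, $0<x_j\leq\nu$ for $j\in J_g$, and $x_j\leq\nu^2$ if $j$ is in layer $l$. Let $\varphi$ be the function of Lemma~\ref{critical} for node $g$ at $\xi^\ast$. With $A=g-j$, $B=g+j$ and $x=x_j$, we have
\[
\frac{A^2}{A-x}+\frac{B^2}{B+x}=A+B+\frac{2g\,x^2}{g^2-(j+x)^2}.
\]
So the terms that are linear in $x_j$ cancel between the poles $a_j$ and $-a_j$. By the first equality in \eqref{balance},
\[
\varphi(g)=\sum_{j\in J_g}q_{gj}x_j^2\,\frac{g^2-j^2}{g^2-(j+x_j)^2}\in[S,e^{2\nu}S],\qquad\text{where }S\coloneqq\sum_{j\in J_g}q_{gj}x_j^2.
\]
The interval $[g,g+\nu]$ lies in the last gap. For $0\leq h\leq\nu$,
\[
\varphi(g)-\varphi(g+h)=h\sum_be_b\,\frac{(g-b^\circ)^2}{(g-b)(g+h-b)}\in[hDe^{-4\nu},hDe^{4\nu}].
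\]
Here, we use $|g-b^\circ|\geq1$, $|b-b^\circ|\leq\nu\leq\frac18$, and $|\log(1+u)|\leq\frac43|u|$ for $|u|\leq\frac14$. Since $S\leq CR\nu^2$, it follows that $\varphi(g)>0>\varphi(g+\nu)$. Hence, $0<x_g<\nu$ and
\[
|\log x_g-\log(S/D)|\leq6\nu,\qquad x_g\leq e^{6\nu}\frac{CR\nu^2}{D}\leq\nu^2.
\]
The preceding layer contributes at least $\nu^2$ to $S$, and layer $l$ contributes at most $R\nu^4\leq\nu^3$. Dropping the latter changes $\log S$ by at most $\nu$, which proves \eqref{recursion}.
\end{proof}

\subsection{Passing to a market}

The assets of our market will be the vertices of a small simplex near $\xi^\ast$. One facet of this simplex tests the sign of an affine function at $\xi^\ast$.

\begin{proposition}\label{market}
Let $\tilde F$ be admissible, and let $\lambda$ be one of the functions $a_i-i$ or $(a_i-i)-(a_j-j)$, where $i,j\geq2$ are distinct nodes. In polynomial time, one can construct a simplex $\T\subseteq\cO$, a market with $d+1$ assets and returns in $[0.99,1.01]$, a rational affine bijection $w\mapsto\xi(w)$ from $\W$ to $\T$, and a rational number $\Gamma>0$ with the following properties.
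\begin{enumerate}[(i)]
\item $\gamma(w)=\tilde F(\xi(w))/\Gamma$ for every $w\in\W$.
\item If $\lambda(\xi^\ast)>0$, then $\xi^\ast$ is interior to $\T$. If $\lambda(\xi^\ast)<0$, then $\xi^\ast\notin\T$.
\item For each triple $s$, there is a scenario of probability $c_s/\Gamma$ in which $w$ pays $u_s(\xi(w))/u_s(\hat\xi)$. Here, $\hat\xi\in\cO$ is a fixed rational point with $a_g(\hat\xi)=g$ for $g\geq2$.
\end{enumerate}
The number of scenarios is at most three times the number of terms in \eqref{admissible}.
\end{proposition}

\begin{proof}
Place all poles at their reference positions. By \eqref{balance}, the last zero of node $g$ is then $g$. Approximate the other zeros to within $\mu$ by interval halving, and let $\hat\xi$ be the resulting rational vector. By Lemma~\ref{critical}(ii) and Proposition~\ref{simulate}, we have $\|\xi^\ast-\hat\xi\|_\infty\leq2\mu$. By Lemma~\ref{critical}(iii), we have $u_s(\hat\xi)\geq6\eta-2\mu\geq5\eta$ for every $s$.

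Let $\zeta\in\R^d$ be obtained from $\xi-\hat\xi$ by replacing the coordinate $a_i-i$ with $\lambda$ and listing it last. This linear change of coordinates alters the maximum norm by a factor of at most $2$ in either direction. Define
\[
\T\coloneqq\Big\{\xi\ \Big|\ \zeta_d\geq0,\quad\zeta_h\geq-5\mu\ \ (h<d),\quad\textstyle\sum_h\zeta_h\leq5d\mu\Big\}.
\]
Since $\|\zeta\|_\infty\leq4\mu$ at $\xi^\ast$, property (ii) holds. On $\T$, we have $\|\zeta\|_\infty\leq10d\mu$, so that
\[
|u_s(\xi)-u_s(\hat\xi)|\leq40d\mu\leq u_s(\hat\xi)/100.
\]
In particular, $\T\subseteq\cO$.

Write $c_s\log u_s=c_s\log(u_s/u_s(\hat\xi))+c_s\log u_s(\hat\xi)$, and consider a nonzero constant term $c\log v$ of the resulting expression. Replacing $(c,v)$ by $(-c,1/v)$ if necessary, we may assume that $c>0$. Write $v=1.01^\ell v'$ with $v'\in[1,1.01)$ and an integer $\ell$; then $|\ell|$ is polynomially bounded. We have
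\[
c\log v=c\log v'+c|\ell|\log(1.01^{\pm1}),
\]
where the sign is that of $\ell$ and the last term is omitted if $\ell=0$. Hence, $\tilde F=\sum_\omega c_\omega\log U_\omega$ with rational $c_\omega>0$ and rational affine functions $U_\omega$ that take values in $[0.99,1.01]$ on $\T$. Put $\Gamma\coloneqq\sum_\omega c_\omega$ and $\pi_\omega\coloneqq c_\omega/\Gamma$. Let $X_i(\omega)$ be the value of $U_\omega$ at the $i^{\text{th}}$ vertex of $\T$, and let $\xi(w)$ be the point with barycentric coordinates $w$. Then, $w^\tr X(\omega)=U_\omega(\xi(w))$, which gives (i) and (iii).
\end{proof}

\section{Analysis of exact feasibility}\label{analysis}

\subsection{First main result: hardness of a bisection step}

We first check that squaring programs, which have only positive coefficients, are expressive enough. The lemma is a layered version of \citet[Theorem~3]{tarasov}.

\begin{lemma}\label{slp}
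There is an absolute constant $C$ with the following property. Given a straight-line program, one can construct in polynomial time a squaring program with entry bound $C$ and two indices $i,j$ such that $z^L_i\neq z_j^L$, and $z^L_i>z_j^L$ if and only if the output of the straight-line program is positive.
\end{lemma}

\begin{proof}
Replacing the output $v_s$ by $2v_s-1$, we may assume that it is nonzero. For $1\leq i\leq s$, define a homogeneous quadratic map $H_i$ on $\R^{s+1}$ as follows. For $h\neq i$, put $H_i(u)_h\coloneqq u_0u_h$. Put $H_i(u)_i\coloneqq u_ju_k$ if $v_i=v_jv_k$, and $H_i(u)_i\coloneqq u_0(u_j\pm u_k)$ if $v_i=v_j\pm v_k$. Let $u^0\coloneqq(1,0,\ldots,0)$ and $u^i\coloneqq4H_i(u^{i-1})$. By induction, $u^i$ is a positive multiple of $(v_0,\ldots,v_i,0,\ldots,0)$.

Let $\Lambda$ be the set of linear forms $0$, $\pm u_a$ and $\pm(u_a+u_b)$, $a<b$. We construct layers indexed by $\Lambda$ such that
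\[
z^{i+1}_f=S_i+f(u^i),\qquad f\in\Lambda,
\]
for some number $S_i$ that does not depend on $f$. For the first layer, take $Q^1_f\coloneqq2+f(u^0)$. Given a layer $z_f=S+f(u)$, we have
\[
z_f^2+z_{-f}^2-2z_0^2=2f(u)^2,\qquad4u_au_b=2(u_a+u_b)^2-2u_a^2-2u_b^2.
\]
So each $4u_au_b$, including the case $a=b$, is a combination of the $z_f^2$ with bounded integer coefficients. Each $f(4H_i(u))$ is a signed sum of at most four such products. Hence, $f(4H_i(u))=\sum_{f'}N_{ff'}z_{f'}^2$ for an integer matrix $N$ whose entries are smaller in absolute value than an absolute integer constant $C_0\geq2$. The matrix with entries $N_{ff'}+C_0$ produces the next layer, with $C_0\sum_fz_f^2$ in place of $S$. Take $C\coloneqq2C_0$. In the last layer, the entries for $f=u_s$ and $f=0$ differ by a positive multiple of $v_s$.
\end{proof}

\begin{theorem}\label{thm1}
The following problems, whose input is a market, are $\PosSLP$-hard under polynomial-time many-one reductions.
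\begin{enumerate}[(i)]
\item Deciding whether $(\PP(-1))$ is feasible, that is, whether $\gamma^\ast\geq0$, for markets with returns in $[0.99,1.01]$.
\item Deciding whether $(\FP(-\frac34,-2))$ has a solution, for markets with returns in $[\frac38,12]$ in which each of its two constraints can be met separately with margin $\frac1{25}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the program of Lemma~\ref{slp}, with layers $z^0,\ldots,z^L$. Put $T\coloneqq L+3$ layers in front of it, each with one node and the matrix $(1)$, and apply Section~\ref{gates} to the longer program. Let $Z\coloneqq(CR)^{2^L}$. The entries of $z^L$ are positive integers not exceeding $Z$, so that
\[
|\log z_i^L-\log z_j^L|\geq1/Z.
\]
Let $\delta$ be the deviation in layer $T$. By Proposition~\ref{simulate}, we have $\delta\leq\mu^{2^T}\leq Z^{-8}$, and all later deviations are at most $\delta$. Put $\kappa_0\coloneqq\delta$ and $\kappa_l\coloneqq\kappa_{l-1}^2/D$. Squaring doubles the error in a logarithm, and a positive linear combination does not increase it. Hence, \eqref{recursion} gives by induction
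\[
|\log x^{T+l}_h-\log(\kappa_lz_h^l)|\leq7(2^l-1)\delta\quad\text{for all }h\text{ and }0\leq l\leq L.
\]
Since $14\cdot2^L\delta<1/Z$, the difference $x_i^{T+L}-x_j^{T+L}$ is nonzero and has the sign of $z_i^L-z_j^L$.

Apply Proposition~\ref{market} to $F$, with $\lambda$ chosen so that $\lambda(\xi^\ast)$ is this difference. If the output of the straight-line program is positive, then $\xi^\ast\in\T$ and $\gamma^\ast=0$ by Proposition~\ref{zero}. Otherwise, $F<0$ on the compact set $\T$ and $\gamma^\ast<0$. This proves (i), and (ii) follows from Lemma~\ref{double}.
\end{proof}

\subsection{Second main result: long portfolios and long certificates}

Theorem~\ref{thm1} rules out a polynomial-time bisection step unless $\PosSLP\in\mathrm{P}$. We now show, without any assumption, that the objects returned by the method can be too long to write down. Part (i) does not depend on the choice of the manager's risk measure or on the optimality tolerance.

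\begin{theorem}\label{thm2}
For every sufficiently large $k$, there are three markets with $O(k)$ assets and scenarios, each computable in time polynomial in $k$, with the following respective properties.
\begin{enumerate}[(i)]
\item The feasible set of $(\PP(-1))$ has nonempty interior, and each of its rational points has size at least $2^k$.
\item The solution set of $(\FP(-\frac34,-2))$ has nonempty interior, and each of its rational points has size at least $2^k$.
\item The problem $(\FP(-\frac34,-2))$ has no solution, and every rational dual certificate for it has size at least $2^k$.
\end{enumerate}
The market in (i) satisfies the restrictions of Theorem~\ref{thm1}(i), and the other two satisfy those of Theorem~\ref{thm1}(ii).
\end{theorem}

\begin{proof}
Take the squaring program with $C=1$ and $k+2$ matrices equal to $(1)$. Then, $G=k+3$, each node $g\geq2$ has five poles, and $F$ has $O(k)$ terms. Write $x\coloneqq x_{G-1}$. By Proposition~\ref{simulate},
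\begin{equation}\label{tiny}
0<x\leq2^{-2^{k+1}},\qquad0<x_G\leq x^2.
\end{equation}
Consider the convex function
\[
\psi(a)\coloneqq-G\log(a/G)-\log(R-a),\qquad0<a<R.
\]
It satisfies $\psi(G)=\psi'(G)=0$, and $0<\psi''\leq2$ on $[G,G+\frac18]$. Hence, $\psi\geq0$ and
\begin{equation}\label{psi}
0<\psi(G+x_G)\leq x_G^2,\qquad0<\psi'(G+x_G)\leq2x_G.
\end{equation}
Let $\underline c$ be the smallest coefficient $c_s$ of $F$, and put
\[
\beta\coloneqq\frac{\underline c}{2G},\qquad F^\pm(\xi)\coloneqq F(\xi)\pm\beta\psi(a_G).
\]
As $a_G$ and $R-a_G$ are among the $u_s$, both functions are admissible with all $c_s\geq\underline c/2$. We apply Proposition~\ref{market} to $F^+$ and $F^-$ with $\lambda=a_G-G$. In both cases, $\xi^\ast$ is interior to $\T$.

\medskip
\emph{Proof of (i).} Take the market of $F^+$. Since $F^+(\xi^\ast)>0$, the feasible set has nonempty interior. For every variable $\xi_{g,c}$, the function $F^+$ contains the term $\log|\xi_{g,c}|$ with a coefficient of at least $\underline c/2$, and $|\xi_{g,c}|<R$. So $F^+$ is strongly concave with modulus $\underline c/(2R^2)$. Moreover, $\nabla F(\xi^\ast)=0$.

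Let $w$ be feasible and put $h\coloneqq\|\xi(w)-\xi^\ast\|_2$. By \eqref{psi},
\[
0\leq F^+(\xi(w))\leq\beta x_G^2+2\beta x_Gh-\frac{\underline c}{4R^2}h^2.
\]
Thus, $h^2\leq2R^2(x_G^2+2x_Gh)$, which implies $h\leq6R^2x_G$. By \eqref{tiny}, we have $h<x$ for large $k$. Therefore,
\begin{equation}\label{window}
0<a_{G-1}(\xi(w))-(G-1)<2x.
\end{equation}
The middle expression is an affine function of $w$ with rational coefficients of size $\poly(k)$. If $w$ is rational, then this expression is a fraction whose denominator exceeds $2^{2^{k+1}-1}$ and divides the product of the denominators of $w$ and of the coefficients. Hence, $w$ has size at least $2^{k+1}-\poly(k)\geq2^k$.

\medskip
\emph{Proof of (ii).} Take the extension of the market in (i). Since $\gamma^\ast>0$, \eqref{risks} shows that both constraints can hold strictly at the same time. By Lemma~\ref{double}, every solution yields a portfolio $w$ satisfying \eqref{window}. As $w$ is obtained by adding weights in pairs, the same argument on denominators applies.

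\medskip
\emph{Proof of (iii).} Take the extension of the market of $F^-$. By Proposition~\ref{zero} and \eqref{psi}, we have $F^-<0$ on $\T$. So there is no solution by Lemma~\ref{double}. Let $w^\ast$ be the portfolio with $\xi(w^\ast)=\xi^\ast$, and put $Y\coloneqq Y_{1/2,w^\ast}$. By \eqref{risks} and \eqref{psi},
\[
\rho_1(Y)=-\tfrac34,\qquad\E[\log Y]\geq\log2-\frac{\beta x_G^2}{2\Gamma}.
\]
Let $(V_1,V_2,y)$ be a dual certificate. Using \eqref{cert}, the definition of $\alpha_1$ and \eqref{alpha2}, we get
\[
\E[V_2Y]\leq y-\E[V_1Y]\leq y+\alpha_1(V_1,-\tfrac34)<-\alpha_2(V_2,-2)=2\exp\big(\E[\log V_2]\big).
\]
In particular, $V_2>0$. The random variable $Z\coloneqq V_2Y/\E[V_2Y]$ has mean $1$, and
\[
\E[Z-1-\log Z]=\log\E[V_2Y]-\E[\log V_2]-\E[\log Y]<\frac{\beta x_G^2}{2\Gamma}.
\]
Note that $z-1-\log z\geq\frac18\min\{(z-1)^2,1\}$ for $z>0$. The scenario of a triple $s$ has probability at least $\underline c/(2\Gamma)\geq\beta/(2\Gamma)$ in the extension. It follows that $|Z-1|\leq3x_G\leq3x^2$ in each such scenario.

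Let $\omega$ and $\omega'$ be the scenarios of the functions $a_{G-1}$ and $R-a_{G-1}$, respectively. By Proposition~\ref{market}(iii),
\[
\frac{Y(\omega)}{Y(\omega')}=\frac{1+x/(G-1)}{1-x/2}\in\big[1+\tfrac x2,\,1+2x\big].
\]
Consequently, for large $k$,
\[
\frac{V_2(\omega')}{V_2(\omega)}=\frac{Z(\omega')}{Z(\omega)}\cdot\frac{Y(\omega)}{Y(\omega')}\in(1,1+3x).
\]
If $V_2$ is rational, then this ratio has a denominator larger than $1/(3x)$. By \eqref{tiny}, the size of $V_2$ is at least $2^{k+1}-2\geq2^k$.
\end{proof}

\begin{remark}
Theorem~\ref{thm2} concerns vectors written out as fractions; it does not exclude short descriptions by circuits. Both theorems use probabilities in binary, since the weights $\eta^g$ are exponentially small. With such probabilities, testing $\gamma(w)\geq0$ for a \emph{given} rational $w$ amounts to comparing two products of powers. That problem is solvable in polynomial time under the Lang--Waldschmidt conjecture \citep{esy}, and our reductions do not rely on its difficulty.
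\end{remark}

\subsection{Third main result: a matching upper bound}\label{upper}

We show that Theorem~\ref{thm1}(i) identifies the complexity exactly. As in \citet{allender}, we run Newton's method in exact arithmetic. Because shortselling is prohibited, each Newton step is a projection onto a cone. We compute it by the rounding strategy of \citet{tardos}, which is applied to quadratic programs in \citet{granot}.

\begin{lemma}\label{projection}
Let $b_1,\ldots,b_n$ be rational vectors of total size at most $N$. Let $H$ be a diagonal matrix with diagonal entries in $[2^{-N},2^N]$, and let $c$ be a vector; the sizes of $H$ and $c$ are unrestricted. The projection of $c$ onto the cone generated by $b_1,\ldots,b_n$, for the inner product $\ip{u,v}=u^\tr Hv$, can be computed with $\poly(N)$ arithmetic operations and comparisons.
\end{lemma}

\begin{proof}
Norms and projections refer to $\ip{\cdot,\cdot}$. For disjoint index sets $I,J$, let $\cK_{I,J}$ be the cone of all vectors $\sum_{i\in I\cup J}w_ib_i$ with $w_i\geq0$ for $i\in I$; we call such $w$ a representation. By Cramer's rule and the error bound of \citet{hoffman}, there is $K=2^{\poly(N)}$ such that $\|b_i\|\leq K$ and the following hold for all $I,J$.
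\begin{itemize}
\item If $u,\tilde u\in\cK_{I,J}$ and $\tilde w$ represents $\tilde u$, then $u$ has a representation $w$ with $\|w-\tilde w\|_\infty\leq K\|u-\tilde u\|$.
\item Each $v$ in the span of $(b_i)_{i\in I\cup J}$ is a combination of these vectors whose coefficients have absolute sum at most $K\|v\|$.
\end{itemize}
Start with $I=\{1,\ldots,n\}$ and $J=\emptyset$. In each round, we remove one index from $I$ without changing the projection of $c$ onto $\cK_{I,J}$.

Compute the projections $c_J$ and $c_{I\cup J}$ of $c$ onto the corresponding linear spans. If they agree, which is the case when $I=\emptyset$, then $c_J$ is the answer. Otherwise, write $c_{I\cup J}-c_J=\kappa c'$ with $\kappa>0$ and $1\leq\|c'\|\leq2^{\poly(N)}$. Let $u$ be the projection of $c'$ onto $\cK_{I,J}$, and put $v\coloneqq c'-u$. The projection of $c$ is $c_J+\kappa u$. Both $u$ and $v$ are orthogonal to $b_j$ for $j\in J$, and we have $\ip{v,u}=0$ and $\ip{v,b_i}\leq0$ for $i\in I$.

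Let $\tau\coloneqq1/(8nK^2)$. Round $H$ and $c'$ to polynomially many bits and solve the rounded projection problem by (c). This gives $\tilde u\in\cK_{I,J}$ with a representation $\tilde w$. Both $u$ and $\tilde u$ have norm at most $2^{\poly(N)}$, so that a sufficiently fine rounding ensures
\[
\|\tilde u-u\|^2\leq\|\tilde u-c'\|^2-\|u-c'\|^2\leq\tau^2.
\]

If $\tilde w_i>K\tau$ for some $i\in I$, then $u$ has a representation with $w_i>0$. Hence, $\ip{v,b_i}=0$, and we may move $i$ from $I$ to $J$.

Otherwise, $u$ is within $(1+nK^2)\tau\leq\frac12$ of the span of $(b_j)_{j\in J}$, to which it is orthogonal. So $\|u\|\leq\frac12$ and $\|v\|\geq\frac12$. Expanding one factor of $\ip{v,v}$ in the $b_i$ shows that $\ip{v,b_i}\leq-1/(2K)$ for some $i\in I$. Thus, we can find $i\in I$ with $\ip{c'-\tilde u,b_i}\leq-1/(4K)$, and any such $i$ has $\ip{v,b_i}<0$. Then, $w_i=0$ in every representation of $u$, and we may delete $i$.
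\end{proof}

\begin{theorem}\label{thm3}
Given a market and a rational number $r$, feasibility of $(\PP(r))$ can be decided in polynomial time with a $\PosSLP$ oracle. Hence, this problem is polynomial-time Turing equivalent to $\PosSLP$.
\end{theorem}

\begin{proof}
We may assume that $r<0$. Let $N$ be the input size, and let $Y^\ast$ be the payoff of a portfolio maximizing $\gamma$; it is unique by strict concavity. The point $z^\ast\coloneqq(1,Y^\ast)$ minimizes
\[
\Phi(z)\coloneqq\tfrac12z_0^2-\sum_\omega\pi_\omega\log z_\omega
\]
over the cone $\cK$ generated by the vectors $(1,X_i)$. For some $K=2^{\poly(N)}$, the Hessian of $\Phi$ on the ball of radius $1/K$ around $z^\ast$ is $K$-Lipschitz and diagonal with diagonal entries in $[1/K,K]$.

For $z$ in this ball, let $H\coloneqq\nabla^2\Phi(z)$, and let $z^+$ be the $H$-projection of $z-H^{-1}\nabla\Phi(z)$ onto $\cK$. Adding the optimality conditions of $z^+$ and $z^\ast$ gives
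\[
(z^+-z^\ast)^\tr H(z^+-z^\ast)\leq\big(\nabla\Phi(z^\ast)-\nabla\Phi(z)-H(z^\ast-z)\big)^\tr(z^+-z^\ast).
\]
Hence, $\|z^+-z^\ast\|_2\leq K^2\|z-z^\ast\|_2^2$. By (c) and the strong concavity of $\E[\log Y]$ on the set of payoffs, a starting point within $1/(2K^2)$ of $z^\ast$ can be found in polynomial time. By Lemma~\ref{projection}, we can then approximate $Y^\ast$ to within $2^{-2^j}$ using $\poly(N,j)$ operations.

Let $\ell$ be the least common denominator of the probabilities. The problem is feasible if and only if
\[
E\coloneqq\prod_\omega\big(Y^\ast(\omega)/|r|\big)^{\ell\pi_\omega}-1\geq0.
\]
The payoff $Y^\ast$ is characterized by the existence of $w\in\W$ and $V$ such that $Y^\ast=w^\tr X$, $VY^\ast=1$ and $\E[VX]\leq\1$. Add quadratic equations that compute $E$ by repeated squaring, and the equation $EE'=1$ in a new variable $E'$. This system has size $\poly(N)$, and it is solvable if $E\neq0$. By (b), either $E=0$ or $|E|\geq\sigma$, where $\sigma=2^{-2^{\poly(N)}}$ can be computed by repeated squaring.

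For a suitable $j=\poly(N)$, the approximation of $Y^\ast$ determines $E+1$ up to a relative error of $\sigma/4$. So $E\geq0$ if and only if the approximate value of $E$ exceeds $-\sigma/2$. The first claim follows from (a), and the second from Theorem~\ref{thm1}(i).
\end{proof}

\begin{remark}
Theorem~\ref{thm3} covers the regulator's constraint alone. For $(\FP(t,r))$ with both constraints, we prove only the lower bounds.
\end{remark}

\section{An example}\label{example}

We close with the smallest case in which the cancellation behind Proposition~\ref{zero} is visible.

\begin{example}
Take the poles $0<a<1$ and unit masses, and let $f(\xi)\coloneqq\xi(\xi-a)(\xi-1)$. Lemma~\ref{critical}(i) reads
\[
|f(\xi_1)f(\xi_2)|\leq\frac{a^2(1-a)^2}{27},\qquad0<\xi_1<a<\xi_2<1,
\]
with equality exactly at $\xi_{1,2}=\frac13\big(1+a\mp\sqrt{1-a+a^2}\big)$. Each of the two critical values involves the square root, but their product does not.

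Suppose that $a$ is itself a variable, and that the objective already contains $\log a$ and $\log(1-a)$ with coefficients larger than $2$. Adding
\[
\log|f(\xi_1)|+\log|f(\xi_2)|-2\log a-2\log(1-a)+\log27
\]
keeps all coefficients of nonconstant logarithms positive. It changes neither the optimal value nor the optimal $a$, and it introduces two new optimal coordinates that depend nonlinearly on $a$. Section~\ref{construction} repeats this step with poles and masses for which the dependence is, to leading order, a prescribed sum of squares.
\end{example}

\begin{thebibliography}{99}\small

\bibitem[Agrawal and Boyd(2020)]{agrawal} A. Agrawal and S. Boyd. Disciplined quasiconvex programming. \emph{Optimization Letters}, 14, 2020.

\bibitem[Akt\"urk and Ararat(2020)]{akturk} T. D. Akt\"urk and \c{C}. Ararat. Portfolio optimization with two coherent risk measures. \emph{Journal of Global Optimization}, 78, 2020.

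\bibitem[Allender et~al.(2009)]{allender} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM Journal on Computing}, 38, 2009.

\bibitem[Ararat(2020)]{ararat} \c{C}. Ararat. Portfolio optimization with two quasiconvex risk measures. arXiv:2012.06173, 2020.

\bibitem[Asadi and Chatterjee(2026)]{asadi} A. Asadi and K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.

\bibitem[Basu et~al.(2006)]{bpr} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[B\"urgisser and Jindal(2023)]{burgisser} P. B\"urgisser and G. Jindal. On the hardness of PosSLP. arXiv:2307.08008, 2023.

\bibitem[Busseti et~al.(2016)]{busseti} E. Busseti, E. K. Ryu and S. Boyd. Risk-constrained Kelly gambling. \emph{Journal of Investing}, 25, 2016.

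\bibitem[Cover(1984)]{cover} T. M. Cover. An algorithm for maximizing expected log investment return. \emph{IEEE Transactions on Information Theory}, 30, 1984.

\bibitem[De~Loera et~al.(2012)]{deloera} J. A. De Loera, B. Sturmfels and C. Vinzant. The central curve in linear programming. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Drapeau and Kupper(2013)]{drapeau} S. Drapeau and M. Kupper. Risk preferences and their robust representation. \emph{Mathematics of Operations Research}, 38, 2013.

\bibitem[Etessami et~al.(2014)]{esy} K. Etessami, A. Stewart and M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. \emph{ACM Transactions on Computation Theory}, 6, 2014.

\bibitem[Etessami and Yannakakis(2010)]{ey} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39, 2010.

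\bibitem[Granot and Skorin-Kapov(1990)]{granot} F. Granot and J. Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. \emph{Mathematical Programming}, 46, 1990.

\bibitem[Grigoriev and Vorobjov(1988)]{grigoriev} D. Yu. Grigoriev and N. N. Vorobjov. Solving systems of polynomial inequalities in subexponential time. \emph{Journal of Symbolic Computation}, 5, 1988.

\bibitem[Gr\"otschel et~al.(1988)]{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hoffman(1952)]{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.

\bibitem[Kelly(1956)]{kelly} J. L. Kelly. A new interpretation of information rate. \emph{Bell System Technical Journal}, 35, 1956.

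\bibitem[Kozlov et~al.(1980)]{ktk} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20, 1980.

\bibitem[Long(2026)]{long} C. D. Long. Risk-constrained Kelly for mutually exclusive outcomes: CRRA support invariance and logarithmic one-dimensional calibration. arXiv:2604.11577, 2026.

\bibitem[Pataki and Touzov(2024)]{pataki} G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? \emph{SIAM Journal on Optimization}, 34, 2024.

\bibitem[Slot et~al.(2025)]{slot} L. Slot, D. Steurer and M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.

\bibitem[Tarasov and Vyalyi(2005)]{tarasov} S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. arXiv:cs/0512035, 2005.

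\bibitem[Tardos(1986)]{tardos} \'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Operations Research}, 34, 1986.

\bibitem[Varchenko(1990)]{varchenko} A. N. Varchenko. The Euler beta-function, the Vandermonde determinant, Legendre's equation, and critical values of linear functions on a configuration of hyperplanes. I. \emph{Mathematics of the USSR-Izvestiya}, 35, 1990.

\end{thebibliography}

\end{document}
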